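\documentclass[11pt]{article}
\usepackage[margin=0.88in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Interp}{\vspace{3pt}\noindent\textit{Interpretation.}\ }

\title{\bf The Best-of-$K$ Optimum Is a Single Sphere\\ up to a Sharp Exponential Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explorative Modeling trains a generator on the closest of $K$ candidates. Bennett's coverage identity gives the risk of any fixed generator. He minimises it for finitely many outputs under identification loss, where for uniform targets two candidates already make the optimum permit every valid output. Here I minimise it for continuous outputs under squared loss, over all probability laws. For every rotation-invariant log-concave target in large dimension $d$, and every $2\le K\le(2/\sqrt e-\varepsilon)^d$, the unique optimum is exactly the uniform law on one sphere. The constant $2/\sqrt e$ cannot be improved. For densities proportional to $e^{-|y|^p}$, I find the budget at which the sphere stops being optimal, up to a factor $1+o(1)$. It is about $1.76\sqrt d\,(2e^{-3/8})^d$ for the Gaussian and $1.67\cdot2^d$ for the ball. Optimality of the sphere for these targets had been observed numerically. I also prove a second transition, at $3^{d/2}$ on the exponential scale for the Gaussian, where the bulk of the optimum acquires radial thickness.
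\end{abstract}

\section{Introduction}

In Explorative Modeling (XM), a generator proposes $K$ outputs for each datum and learns from the nearest one \cite{gladstone}. Bennett argues that the value of a larger $K$ lies in freedom, a quantity that increases with the set of outputs the trained generator permits \cite{bennett}. His main theorem is the coverage identity. For a target $Y$, a loss $J$ and independent candidates with law $Q$, it reads
\begin{equation}\label{eq:coverage}
R_K(Q):=\E\min_{i\le K}J(\widehat Y_i,Y)=\int_0^\infty\E\bigl[(1-Q(A_t(Y)))^K\bigr]\dd t,
\end{equation}
where $A_t(y)=\{x:J(x,y)\le t\}$.

The identity scores a given generator. To learn what training prefers, one must minimise it. Bennett does so for a finite output set and the loss $\one[x\ne y]$ \cite[Theorems 4 and 7]{bennett}. There the acceptable regions of different targets are disjoint for $t<1$, and the problem separates into scalar terms. His experiments use continuous outputs and squared loss. The acceptable regions are then overlapping balls, and the separation is lost.

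The closest results for squared loss are those of Pronzato and Zhigljavsky \cite{pz,pzcube}. They give an optimality test for rotation-invariant targets and evaluate it numerically. Their computations indicate that one sphere is optimal up to a budget that grows exponentially with dimension. I prove this for log-concave targets and compute the budget. For the density proportional to $e^{-|y|^p}$ on $\R^d$ it is
\begin{equation}\label{eq:threshold}
\boxed{K_*(p,d):=\frac{2e^{-\gamma\kappa_p}}{\Gamma(\kappa_p)\,\Prb\bigl(|Y|\le\frac12\E|Y|\bigr)}},
\qquad
\kappa_p:=\frac{1-2^{-p}}{\lambda_p^2-1},
\qquad
\lambda_p:=2e^{-(1-2^{-p})/p}.
\end{equation}
Here $\gamma$ is Euler's constant and $1\le p\le\infty$. The case $p=\infty$ is the uniform law on a ball, with $1/p=2^{-p}=0$.

The results, all for large $d$, are these.
\begin{enumerate}[leftmargin=*]
\item For every rotation-invariant log-concave target, the uniform law on a sphere is the unique minimiser of \eqref{eq:coverage} for $2\le K\le(2/\sqrt e-\varepsilon)^d$. The constant is best possible (Theorem~\ref{thm:main}).
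\item For the density $e^{-|y|^p}$, the sphere is the unique minimiser for $2\le K\le(1-\varepsilon)K_*$ and is not a minimiser for any $K\ge(1+\varepsilon)K_*$ (Theorem~\ref{thm:main}).
\item Below the Gaussian threshold, the small output cells that the optimum permits carry an exponentially small share of the target (Corollary~\ref{cor:freedom}).
\item At every exponential budget and for $p<\infty$, the radius under an optimal law is asymptotically normal with an explicit variance. That variance becomes positive when $K^{1/d}$ passes $\sqrt{p+1}$ (Theorem~\ref{thm:thick}).
\end{enumerate}

\section{Best-of-\texorpdfstring{$K$}{K} exploration}

I fix one context and assume that training and deployment use the same law. A law is \emph{optimal} when it minimises $R_K$ over all probability laws. Throughout, $K\ge2$, and $J\ge0$ is measurable with $\E J(x,Y)<\infty$ for every $x$.

\begin{definition}[Gain]
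If $R_1(Q)<\infty$, the gain of an output $x$ against $Q$ is
\[
G_Q(x):=\E\Bigl(\min_{i<K}J(\widehat Y_i,Y)-J(x,Y)\Bigr)_+ .
\]
\end{definition}

The next statement is the standard convexity test, given for radial laws in \cite[Theorem 3.1]{pz}. I keep the remainder because it yields uniqueness.

\begin{proposition}[Comparing two generators]\label{prop:test}
Let $R_1(Q)<\infty$ and let $Q'$ be any law. Put $h=1-Q(A_t(Y))$ and $h'=1-Q'(A_t(Y))$. Then
\[
R_K(Q')-R_K(Q)=K\int G_Q\dd(Q-Q')+\int_0^\infty\E\bigl[h'^K-h^K-Kh^{K-1}(h'-h)\bigr]\dd t .
\]
The last integrand is nonnegative and vanishes only where $h'=h$. The law $Q$ is optimal exactly when $G_Q\le\int G_Q\dd Q$ everywhere.
\end{proposition}

\begin{proof}
We have $G_Q(x)=\int_0^\infty\E[h^{K-1}\one\{x\in A_t(Y)\}]\dd t\le R_1(Q)$. Integrating in $x$ and using \eqref{eq:coverage} gives the identity. Strict convexity of $h\mapsto h^K$ gives the claim about the integrand, and hence sufficiency. For necessity take $Q'=(1-\epsilon)Q+\epsilon\delta_x$. The remainder is then at most $\binom K2\epsilon^2(R_1(Q)+R_1(\delta_x))$.
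\end{proof}

\Interp Under identification loss, with target masses $p_j$ and generator masses $q_j$, the gain of output $j$ is $p_j(1-q_j)^{K-1}$. The test is then Bennett's finite optimality condition. Under squared loss the gain at one point depends on the whole generator, and the difficulty is to verify the test at every point.

\subsection{Radial targets}

From here on $J(x,y)=|x-y|^2$ on $\R^d$, with $d\ge4$.

\begin{definition}[Targets]
A radial log-concave target has density $e^{-V(|y|)}$, where $V:[0,\infty)\to(-\infty,\infty]$ is convex and nondecreasing. The target $P_{p,d}$ has density proportional to $e^{-|y|^p}$ for $1\le p<\infty$, and $P_{\infty,d}$ is uniform on a ball. I rescale every target so that $\rho:=|Y|$ has mean one.
\end{definition}

Let $T,T_1,T_2,\ldots$ be independent copies of one coordinate of a uniform unit vector, independent of $\rho$. Their density on $[-1,1]$ is $f(t)=c_d(1-t^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/2\pi}$. It is log-concave. Also $\sqrt d\,T\Rightarrow N(0,1)$ and $\E e^{sT}\le e^{s^2/2d}$. Write
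\[
\bar F(u)=\Prb(T>u),\quad \Psi(u)=\E(T-u)_+,\quad S=\max_{i<K}T_i,\quad M=\max_{i\le K}T_i,\quad a=\E M .
\]
Let $\sigma_b$ be the uniform law on the centred sphere of radius $b$. Then $R_K(\sigma_b)=\E\rho^2-2ab+b^2$, so the best radius is $a$ \cite[Corollary 2.1]{pz}. The gain against $\sigma_a$ at a point of norm $b$ is
\begin{equation}\label{eq:G}
G(b)=\E\bigl(2b\rho T-b^2+a^2-2a\rho S\bigr)_+ .
\end{equation}
For every $b$, the integrand is at most
\begin{equation}\label{eq:env}
\rho^2T^2+a^2+2a\rho|S| .
\end{equation}
For $b>0$ put $u=\frac abS+\frac{b^2-a^2}{2b\rho}$, so that $\partial_bu=-(\rho u-b)/(b\rho)$. Then $G'(b)=2\E[(\rho T-b)\one\{T>u\}]$ and
\begin{equation}\label{eq:G2}
G(b)=2b\,\E[\rho\Psi(u)],\qquad
G''(b)=-2\E\bar F(u)+\frac2b\,\E\Bigl[\frac{(\rho u-b)^2f(u)}{\rho}\Bigr].
\end{equation}
Differentiation is justified because $f$ is continuous with compact support and $\E\rho^{\pm1}<\infty$. Exchangeability gives
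\begin{equation}\label{eq:stat}
G'(a)=\tfrac2K(\E M-a)=0 .
\end{equation}

\begin{lemma}[Reduction to one variable]\label{lem:reduce}
If $G(b)<G(a)$ for all $b\ge0$ with $b\ne a$, then $\sigma_a$ is the unique optimal law. If $G(0)>G(a)$, no law carried by a centred sphere is optimal.
\end{lemma}

\begin{proof}
In the first case Proposition~\ref{prop:test} shows that $\sigma_a$ is optimal, and that both terms of the identity vanish for any optimal $Q'$. The first term forces $Q'$ onto the sphere of radius $a$. The second then shows that $\langle\widehat Y,y\rangle$ has the same law under $Q'$ and $\sigma_a$ for almost every target $y$. The characteristic functions agree on almost every line through the origin, hence everywhere.

By \eqref{eq:coverage} and Jensen's inequality, averaging a law over rotations does not increase its risk. An optimal law on a centred sphere would therefore make $\sigma_a$ optimal, which $G(0)>G(a)$ forbids.
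\end{proof}

\subsection{The radius of the target}

All limits are taken as $d\to\infty$. The target, $K$ and $b$ may depend on $d$, and I pass to subsequences freely. A sequence of targets has \emph{type $p$} if it consists of the laws $P_{p,d}$, or if $p=1$ and it consists of arbitrary radial log-concave laws. Every sequence below has some type $p$. Define
\[
I_p(r)=\frac{r^p-1}{p}-\log r,
\]
with $I_\infty(r)=-\log r$ for $r\le1$, $I_\infty(r)=\infty$ for $r>1$, and $I_p(0)=\infty$. Then $I_p(\frac12)=\log\lambda_p$. Put $\iota:=-I_p'(\frac12)=2(1-2^{-p})$.

Under $P_{p,d}$, the density of $\rho$ is proportional to $r^{d-1}e^{-d'r^p/p}$ with $d'\sim d$, or to $r^{d-1}$ on $[0,1+1/d]$ when $p=\infty$. For these targets Laplace's method gives
\begin{equation}\label{eq:laplace}
\Prb(\rho\le r)=e^{-dI_p(r)+o(d)}\quad(0<r<1),\qquad\text{so}\qquad K_*(p,d)^{1/d}\to\lambda_p .
\end{equation}

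\begin{lemma}[Radial fluctuations]\label{lem:radius}
Put $\xi=\sqrt d(\rho-1)$ and $\zeta=\xi/\rho$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For closed $C\subseteq[0,\infty)$, $\limsup d^{-1}\log\Prb(\rho\in C)\le-\inf_CI_p$.
\item For each finite $k$, $\rho^{\pm1}\to1$ in $L^k$ and $\xi$ is bounded in $L^k$. Also $\limsup\E\xi^2\le1/p$. Under $P_{p,d}$, $\xi\Rightarrow N(0,1/p)$.
\item For fixed $r_0>0$ and $s=o(\sqrt d)$,
$\ \E[\rho e^{s\zeta};\rho\ge r_0]\le\exp\bigl(\frac{s^2}{2p}+o(1+s^2)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_p(z)=\log\E\rho^z$ under $P_{p,d}$, for $z>-d$. Up to an affine function it equals $\log\Gamma((d+z)/p)$, or $-\log(d+z)$ when $p=\infty$. Thus $d\Lambda_p''(dv)\to1/(p(1+v))$ locally uniformly for $v>-1$. Since $\Lambda_p(0)=\Lambda_p(1)=0$,
\begin{equation}\label{eq:mom}
\frac{\Lambda_p(dv)}d\to\frac{(1+v)\log(1+v)-v}{p},\qquad
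\Lambda_p(s\sqrt d)=\frac{s^2}{2p}+o(1+s^2)\quad\text{for }s=o(\sqrt d).
\end{equation}

For a general radial log-concave target, I use the cut criterion of Karlin and Novikoff \cite{karlin}. The ratio of its radial density to that of $P_{1,d}$ is log-concave, so it exceeds one exactly on an interval. The means agree, so either the laws coincide or both endpoints lie in $(0,\infty)$. Subtracting from a convex function its chord through those endpoints shows that its mean is at least as large under $P_{1,d}$. With Jensen's inequality for $0\le z\le1$, this gives $\log\E\rho^z\le\max(\Lambda_1(z),0)$. Hence \eqref{eq:mom} holds as an upper bound for every sequence of type $p$.

Markov's inequality for $\rho^{dv}$, optimised over $v$, gives (a). Put $\ell=\sqrt d\log\rho$. Then $\limsup\E e^{s\ell}\le e^{s^2/2p}$ for each fixed $s$, with convergence under $P_{p,d}$. This bounds every moment of $\ell$, and letting $s\to0$ in $1+\frac12s^2\E\ell^2\le\E\cosh s\ell$ gives $\limsup\E\ell^2\le1/p$. Since $|\xi-\ell|\le\ell^2\max(1,\rho)/(2\sqrt d)$, (b) follows.

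For (c), $|s\zeta|=o(d)$ uniformly on $\{\rho\ge r_0\}$. By (a) and Cauchy--Schwarz, the event $|\rho-1|>\delta_d$ therefore contributes $o(1)$ if $\delta_d\to0$ slowly enough. Off that event, $\rho e^{s\zeta}\le(1+\delta_d)e^{s\ell+\epsilon_d|s\ell|}$ with $\epsilon_d\to0$. For bounded $s$ this has mean $\E e^{s\ell}+o(1)$. For $|s|\to\infty$, bound the exponential by $e^{(1+\epsilon_d)s\ell}+e^{(1-\epsilon_d)s\ell}$ and use \eqref{eq:mom}.
\end{proof}

\section{Bounded budgets}

At fixed $K$ the cosines become Gaussian. Let $Z,Z_1,Z_2,\ldots$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. I use Sampford's theorem that $\varphi/\Phi$ is convex on $\R$ \cite{sampford}.

\begin{lemma}[The Gaussian limit]\label{lem:gauss}
Let $K\ge2$, $\alpha=\E\max_{i\le K}Z_i$ and
\[
g(\beta)=\E\Bigl(2\beta Z-\beta^2+\alpha^2-2\alpha\max_{i<K}Z_i\Bigr)_+ .
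\]
Then $\alpha$ is the unique maximiser of $g$ on $[0,\infty)$, and $g''(\alpha)<0$.
\end{lemma}

\begin{proof}
Put $n=K-1$, $c=\alpha/2$, $m_0=n/\alpha$ and
\[
m(z)=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zy-y^2/2}\dd y .
\]

\emph{Step 1: $m(c)<m_0$.} With $w=K\Phi(Z)^n$ we have $\E w=1$ and $\alpha=\E[Zw]$. Cauchy--Schwarz and the entropy inequality $\E[w\alpha Z]\le\E[w\log w]+\log\E e^{\alpha Z}$ give the classical bounds
\[
\alpha\le\frac n{\sqrt{2n+1}},\qquad \frac{\alpha^2}2\le\log K-\frac nK .
\]
For $n\le4$, the tangent to $1/m$ at zero gives $1/m(c)\ge\sqrt{2/\pi}-\alpha/\pi$. This exceeds $\alpha/n$ by the first bound, because $(n+\pi)^2<2\pi(2n+1)$ for $1\le n\le4$. For $n\ge5$,
\[
m(c)^4<\varphi(c)^{-4}=4\pi^2e^{\alpha^2/2}\le4\pi^2e^{-5/6}K<20K<(2n+1)^2\le m_0^4 .
\]

\emph{Step 2: a formula for $g'$.} Put $z=(2\beta Z-\beta^2+\alpha^2)/(2\alpha)$. Gaussian integration by parts gives
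\[
g'(\beta)=2\E[(Z-\beta)\Phi(z)^n]=2\beta\,\E\bigl[\Phi(z)^{n-1}\varphi(z)(m_0-m(z))\bigr].
\]
The density of $z-c$ at $v$ is proportional to $\exp(-\alpha^2v^2/2\beta^2-\alpha v/2)$. Pairing $v$ with $-v$ yields
\begin{equation}\label{eq:gprime}
g'(\beta)=C(\beta)\int_0^\infty j(v)e^{-sv^2}\dd v,\qquad s=\frac12\Bigl(1+\frac{\alpha^2}{\beta^2}\Bigr),
\end{equation}
where $C$ is smooth and positive on $(0,\infty)$, and
\begin{align*}
j(v)&=[\Phi(c+v)\Phi(c-v)]^{(n-1)/2}\,H(\theta(v),v),\\
H(\theta,v)&=e^{-\theta v}(m_0-m(c+v))+e^{\theta v}(m_0-m(c-v)),\\
\theta(v)&=\alpha-\frac{n-1}{2v}\int_{c-v}^{c+v}\frac{\dd z}{m(z)} .
\end{align*}
Convexity of $1/m$ makes $\theta(v)$ nonincreasing.

\emph{Step 3: $j$ changes sign once.} For fixed $\theta$, the integral formula for $m$ gives
\[
H(\theta,v)=2\sum_{k\ge0}\frac{e_kv^{2k}}{(2k)!},\qquad
e_k=m_0\theta^{2k}-\int_0^\infty(y-\theta)^{2k}e^{cy-y^2/2}\dd y .
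\]
Step 1 says $e_0>0$. If $\theta\ne0$, then $e_k/\theta^{2k}$ is concave in $k$ and tends to $-\infty$. If $\theta=0$, then $e_k<0$ for $k\ge1$. In both cases there is $k_0$ with $e_k\ge0$ for $k\le k_0$ and $e_k<0$ for $k>k_0$. So $v^{-2k_0}H(\theta,v)$ is strictly decreasing in $v>0$.

Suppose $j(v_1)\le0$ and $v>v_1>0$. Then $H(\theta(v_1),v)<0$. As $m(c-v)<m_0$, this forces $m(c+v)>m_0$, so $H(\cdot,v)$ is increasing. Hence $H(\theta(v),v)<0$ and $j(v)<0$.

Now $j(0+)>0$, and $g'(\alpha)=0$ as in \eqref{eq:stat}. So $j$ has a zero $v_1$, is positive before it, and is negative after it. The function $s\mapsto\int_0^\infty j(v)e^{-s(v^2-v_1^2)}\dd v$ therefore has positive derivative for $s>\frac12$. By \eqref{eq:gprime}, $g'(\beta)$ has the sign of $\alpha-\beta$ and $g''(\alpha)<0$.
\end{proof}

\begin{proposition}[Fixed $K$]\label{prop:fixed}
If $K$ is fixed and $b\ne a$, then $G(b)<G(a)$ for all large $d$.
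\end{proposition}

\begin{proof}
Assume $\sqrt d\,b\to\beta\in[0,\infty]$. We have $\sqrt d\,a\to\alpha$, and $d$ times \eqref{eq:env} is bounded in $L^2$. Hence $dG(a)\to g(\alpha)>0$ and $dG(b)\to g(\beta)$, with $g(\infty)=0$. Lemma~\ref{lem:gauss} settles $\beta\ne\alpha$.

The densities of $\sqrt d\,T$ are uniformly bounded and converge locally uniformly to $\varphi$. So \eqref{eq:G2} and Lemma~\ref{lem:radius}(b) give $G''(b')\to g''(\alpha)<0$ whenever $\sqrt d\,b'\to\alpha$. Taylor's theorem and \eqref{eq:stat} settle $\beta=\alpha$.
\end{proof}

\Interp Convergence of the gain alone would show that the sphere is nearly optimal. The second derivative makes it exactly optimal in finite dimension.

\section{Growing budgets}\label{sec:grow}

In this section $K\to\infty$ and $K^{1/d}\to\lambda\in[1,\infty)$. The case $\lambda=1$ covers every subexponential budget. Put
\[
a_\infty=\sqrt{1-\lambda^{-2}},\qquad \eta=\lambda^2da,\qquad W=\eta(a-S).
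\]

\subsection{Three estimates}

\begin{lemma}[Log-concave tails]\label{lem:lc}
Let $h_d:\R\to[0,\infty)$ be log-concave, with $h_d(x)\to ce^x$ pointwise and $c>0$. The convergence is locally uniform, and there is $\tau=\tau_d\to1$ with $h_d(x)\le(c+o(1))e^{\tau x}$ uniformly in $x$. The primitives $\int_{-\infty}^xh_d$ satisfy the same hypothesis.
\end{lemma}

\begin{proof}
Concave functions that converge pointwise to a differentiable limit converge locally uniformly, along with their supergradients. Take for $\tau$ a supergradient of $\log h_d$ at zero. The last claim follows from dominated convergence and the log-concavity of primitives of log-concave functions.
\end{proof}

The next lemma is the Gumbel limit for the best cosine, with the tail bounds I need. The limit of $a$ is also in \cite[Theorem 4.2]{pz}.

\begin{lemma}[The best cosine]\label{lem:angle}
Let $\mathcal E$ be exponential with mean one.
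\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $a\to a_\infty$ and $da^2\asymp\log K$.
\item Each of $Kf(a-x/\eta)/\eta$, $K\bar F(a-x/\eta)$ and $K\eta\Psi(a-x/\eta)$ is log-concave in $x$ and tends to $e^{x-\gamma}$.
\item $W\Rightarrow\gamma+\log\mathcal E$, and $\E e^{\theta W}\to e^{\gamma\theta}\Gamma(1+\theta)$ locally uniformly for $\theta>-1$. The same holds with $M$ in place of $S$.
\item $G(a)\sim2/(\lambda^2dK)$, and $\Prb(S<(1-\delta)a)=o(K^{-2})$ for each fixed $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $t$ by $\bar F(t)=1/K$. Then $\sqrt d\,t\to\infty$. Since $\bar F(v)^{1/d}\to\sqrt{1-v^2}$ for $0<v<1$, also $t\to a_\infty$. Put $\eta_0=\lambda^2dt$, so that $1/\eta_0=o(t)$. For $v=t+O(1/\eta_0)$,
\[
-(\log f)'(v)=\frac{(d-3)v}{1-v^2}\sim\eta_0 .
\]
Thus $f(t-x/\eta_0)/f(t)\to e^x$. By Lemma~\ref{lem:lc}, $f(t)\sim\eta_0/K$, and the functions in (b), formed with $(t,\eta_0)$ in place of $(a,\eta)$, tend to $e^x$. Taking logarithms in $f(t)\sim\eta_0/K$ gives $\log K\asymp dt^2$.

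Let $W_0=\eta_0(t-S)$. Then
\[
\Prb(W_0>x)=\bigl(1-\bar F(t-x/\eta_0)\bigr)^{K-1}\to\exp(-e^x).
\]
The left side is log-concave. A supporting line at a large fixed $x$ bounds it on $[0,\infty)$ by $C_\theta e^{-\theta x}$, for any given $\theta$ and large $d$. Also $\Prb(W_0\le x)\le K\bar F(t-x/\eta_0)\le Ce^{\tau x}$. So $\E e^{\theta W_0}\to\Gamma(1+\theta)$ locally uniformly for $\theta>-1$.

The same argument applies to $M$ and gives $\eta_0(a-t)\to-\E\log\mathcal E=\gamma$. Hence $\eta\sim\eta_0$, and (a)--(c) follow by translation. Finally $G(a)=2a\E\Psi(a-W/\eta)\sim2a/(K\eta)$ by (b), (c) and the bound in Lemma~\ref{lem:lc}. The event in (d) is $\{W>\delta\lambda^2da^2\}$, so its bound follows from (a) and (c) with $\theta$ large.
\end{proof}

\begin{lemma}[The critical rate]\label{lem:rate}
For $1\le p\le\infty$,
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $1+(\lambda_p^2-1)(1-1/r)^2\le e^{2I_p(r)}$ for $r\ge\frac12$, with equality only at $r=\frac12$ and $r=1$,
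\item $(\lambda_p^2-1)/p<1$, and
\item $\iota<4(1-\lambda_p^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p=\infty$, (a) reduces to $(2r-1)(r-1)\le0$ on $[\frac12,1]$, and (b) and (c) are immediate. For $p<\infty$ put $\psi(r)=e^{2(r^p-1)/p}-r^2$. Then $\psi(1)=\psi'(1)=0$, $\psi''(1)=2p$, and
\[
\psi'''(r)=e^{2(r^p-1)/p}r^{p-3}\bigl[8r^{2p}+2(p-1)(6r^p+p-2)\bigr]>0\qquad(r\ge\tfrac12).
\]
Therefore
\[
\chi(r):=\frac{\psi(r)}{(r-1)^2}=\int_0^1(1-s)\psi''(1+s(r-1))\dd s
\]
has positive derivative on $[\frac12,\infty)$. The three claims follow from $\chi(\frac12)=\lambda_p^2-1$, $\chi(1)=p$ and $\chi'(\frac12)=2\lambda_p^2\bigl(4(1-\lambda_p^{-2})-\iota\bigr)$.
\end{proof}

\Interp A competing candidate can lie close to the sphere, far from it, or close to the centre. Parts (b), (a) and (c) deal with these positions in turn.

\subsection{Three ranges of radius}

\begin{proposition}[Nearby radii]\label{prop:near}
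If $\lambda\le\lambda_p$, $b\ne a$ and $b/a\to1$, then $G(b)<G(a)$ for all large $d$.
\end{proposition}

\begin{proof}
Fix $r_0\in(0,1)$ with $I_p(r_0)>2\log\lambda+2$. By Lemma~\ref{lem:radius} and Cauchy--Schwarz, the event $\rho<r_0$ contributes $o(1/dK)$ to $G(b)$ and $o(1/K)$ to $G''(b)$. For the latter I use $f/b=O(d)$ and the fact that $|u|\le1$ wherever $f(u)>0$. I now restrict to $\rho\ge r_0$.

Put $\beta=\sqrt d(b-a)$. The definition of $u$ gives
\[
X:=\eta(a-u)=\frac ab\Bigl(W-\frac{\lambda^2\beta^2}2\Bigr)+s\zeta,\qquad s=\lambda^2\beta\,\frac{a(a+b)}{2b}.
\]
Here $s=o(\sqrt d)$ and $s^2=(\lambda^2(\lambda^2-1)+o(1))\beta^2$. The variables $W$ and $\rho$ are independent. By \eqref{eq:G2} and Lemmas~\ref{lem:radius}(c), \ref{lem:lc} and \ref{lem:angle},
\begin{align*}
\frac{G(b)}{G(a)}
&\le o(1)+(e^{-\gamma}+o(1))\,\E[\rho e^{\tau X};\rho\ge r_0]\\
&\le o(1)+\exp\Bigl(-\frac{\lambda^2}2\Bigl(1-\frac{\lambda^2-1}p\Bigr)\beta^2+o(1+\beta^2)\Bigr).
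\end{align*}
By Lemma~\ref{lem:rate}(b), this proves the claim when $\beta$ is bounded away from zero.

Suppose $\beta\to0$. Since $\sqrt d/\eta\to0$, both $X-W$ and
\[
\sqrt d(\rho u-b)-a\xi=-\beta-\rho X\sqrt d/\eta
\]
tend to zero in every $L^k$. So does $\one\{\rho\ge r_0\}e^{\tau X}/\rho-e^W$, because it tends to zero in probability and has bounded moments of all orders. Lemmas~\ref{lem:lc} and \ref{lem:angle} give $Kf(u)/(bd)\le(\lambda^2+o(1))e^{\tau X-\gamma}$ and $K\bar F(u)\Rightarrow\mathcal E$. Applying Fatou's lemma to the first term of $G''$ in \eqref{eq:G2},
\[
\limsup\frac K2G''(b)\le-1+\lambda^2a_\infty^2\limsup\bigl(\E\xi^2\,\E e^{W-\gamma}\bigr)\le-1+\frac{\lambda^2-1}p<0 .
\]
This holds for every sequence with $\beta\to0$. Taylor's theorem and \eqref{eq:stat} finish the proof.
\end{proof}

\begin{proposition}[Distant radii]\label{prop:far}
Let $\lambda\le\lambda_p$ and $b/a\to x\in[0,\infty]\setminus\{1\}$. If $\lambda=\lambda_p$, assume $x\ne0$. Then $G(b)/G(a)\to0$.
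\end{proposition}

\begin{proof}
Let $A=\{2b\rho T>b^2-a^2+2a\rho S\}$. The bound \eqref{eq:env} has $L^k$ norm $O(a^2)$ for each $k$. H\"older's inequality and Lemma~\ref{lem:angle} give
\[
G(b)/G(a)\le C_kK\log K\;\Prb(A)^{1-1/k}.
\]
It suffices to show $\Prb(A)\le K^{-1-c}$ for some $c>0$. By Lemma~\ref{lem:angle}(d), I may assume $S\ge(1-\delta)a$ for any fixed $\delta>0$.

\emph{Case $\lambda=1$.} Here $\log K=o(d)$, so by Lemma~\ref{lem:radius}(a) I may also assume $|1/\rho-1|\le\delta$. Then $A$ implies $2bT>(1-3\delta)(a^2+b^2)$. Since $x\ne1$, for small $\delta$ this forces $T>(1+\delta)a$. That event has probability at most $CK^{-1}e^{-\tau\delta\eta a}$, and $\eta a\asymp\log K$.

\emph{Case $\lambda>1$.} The event $A$ implies $\rho>(b-a)/2$, so Lemma~\ref{lem:radius}(a) settles $x=\infty$. Otherwise $b\to b_\infty\ne a_\infty$. The independent pair $(\rho,T)$ obeys the large deviation upper bound with rate
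\[
\mathcal I(r,t)=I_p(r)-\tfrac12\log(1-t^2),
\]
whose sublevel sets are compact. For large $d$, the event $A$ puts this pair in the closed set
\[
C_\delta=\{(r,t):2b_\infty rt\ge b_\infty^2+a_\infty^2(2r-1)-3\delta(1+r)\}.
\]
By compactness, $\inf_{C_\delta}\mathcal I\to\inf_{C_0}\mathcal I$ as $\delta\downarrow0$, and the latter is attained if finite. It remains to show $\mathcal I>\log\lambda$ at each point $(r,t)$ of $C_0$.

If $r<\frac12$, then $I_p(r)>\log\lambda_p$. If $r\ge\frac12$ and $b_\infty=0$, then $r=\frac12$ and $\mathcal I\ge\log\lambda_p>\log\lambda$ by hypothesis. If $r\ge\frac12$ and $b_\infty>0$, the arithmetic--geometric mean inequality gives $rt\ge a_\infty\sqrt{2r-1}$, strictly unless $b_\infty^2=a_\infty^2(2r-1)$. Hence
\[
\lambda^2(1-t^2)\le1+(\lambda^2-1)(1-1/r)^2\le e^{2I_p(r)} .
\]
The first inequality is strict for $r\in\{\frac12,1\}$, because $b_\infty\notin\{0,a_\infty\}$. The second is strict for all other $r$, by Lemma~\ref{lem:rate}(a).
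\end{proof}

\begin{proposition}[The centre]\label{prop:centre}
Let the targets be $P_{p,d}$, and let $\lambda=\lambda_p$ and $b\to0$. Then
\[
\frac{G(0)}{G(a)}\ge(1-o(1))\frac K{K_*},\qquad
\frac{G(b)}{G(a)}\le(1+o(1))\frac K{K_*}+o(1).
\]
\end{proposition}

\begin{proof}
Write $\kappa=\kappa_p=\iota/(2\lambda^2a_\infty^2)$ and
\[
\Pi(r)=\E(r-\rho)_+,\qquad D=\frac{\Prb(\rho\le\frac12)}{\iota d},\qquad L=2a^2De^{\gamma\kappa}\Gamma(1+\kappa).
\]
By Lemma~\ref{lem:angle}(d) and \eqref{eq:threshold}, $L/G(a)\sim K/K_*$. The density of $\rho$ is log-concave, with logarithmic derivative $(\iota+o(1))d$ at $\frac12+O(1/d)$. Two applications of Lemma~\ref{lem:lc} give
\begin{equation}\label{eq:Pi}
D^{-1}\Pi\Bigl(\frac12+\frac x{\iota d}\Bigr)\to e^x,
\end{equation}
locally uniformly and with the global bound $(1+o(1))e^{\tau x}$.

For the lower bound, $G(0)\ge\E[2aS\,\Pi(a/2S);S>0]$, and
\[
\iota d\Bigl(\frac a{2S}-\frac12\Bigr)=\frac{\iota W}{2\lambda^2aS}\Rightarrow\kappa(\gamma+\log\mathcal E).
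\]
Fatou's lemma and \eqref{eq:Pi} give $G(0)\ge(1-o(1))L$.

For the upper bound, let $\delta_d\to0$ so slowly that $d\delta_d\to\infty$ and $\Prb(S<(1-\delta_d)a)=o(K^{-2})$. This event is independent of $\rho$, so by \eqref{eq:env} it contributes $o(G(a))$. Let $S'$ be $S$ clipped to $[(1-\delta_d)a,(1+\delta_d)a]$, and put $W'=\eta(a-S')$. Off that event, replacing $S$ by $S'$ can only increase the integrand of \eqref{eq:G}. Put $\Delta=aS'-bT$, which is $a^2+o(1)$ uniformly. Averaging the new integrand over $\rho$ gives
\[
2\Delta\,\Pi\Bigl(\frac12+\frac{a(a-S')+bT-b^2}{2\Delta}\Bigr).
\]
Let $\omega=\iota/(2a_\infty^2)$. The global bound in \eqref{eq:Pi} yields, for some $\epsilon_d\to0$,
\[
G(b)\le o(G(a))+(2+o(1))a^2D\;\E e^{\kappa W'+\epsilon_d|W'|}\;\E e^{\omega d(bT-b^2)+\epsilon_dd(b|T|+b^2)} .
\]
The variable $W'$ lies between $0$ and $W$, and equals $W$ with probability tending to one. So the first expectation tends to $e^{\gamma\kappa}\Gamma(1+\kappa)$.

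By Lemma~\ref{lem:rate}(c), $\omega<2$, so $c:=\omega-\omega^2/2>0$. If $\sqrt d\,b\to\beta<\infty$, the second expectation tends to $e^{-c\beta^2}\le1$. If $\sqrt d\,b\to\infty$, it is at most $2e^{-(c-o(1))db^2}\to0$, by $\E e^{sT}\le e^{s^2/2d}$.
\end{proof}

\Interp A target of norm $\rho$ is at squared distance about $\rho^2-a^2(2\rho-1)$ from the best candidate on the sphere. The origin does better when $\rho<\frac12$. Such targets are exponentially rare, and they start to matter when $K$ reaches the reciprocal of their probability.

\section{When exploration leaves the sphere}

\begin{theorem}[The exact optimum and its threshold]\label{thm:main}\leavevmode
\begin{enumerate}[leftmargin=*]
\item For each $\lambda_0\in(1,2/\sqrt e)$ there is $d_0$ with the following property. For all $d\ge d_0$, every radial log-concave target on $\R^d$, and all $2\le K\le\lambda_0^d$, the unique optimal law is $\sigma_a$.
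\item For each $p\in[1,\infty]$ and $\varepsilon\in(0,1)$ there is $d_0$ such that the following holds for $P_{p,d}$ when $d\ge d_0$. If $2\le K\le(1-\varepsilon)K_*(p,d)$, the unique optimal law is $\sigma_a$. If $K\ge(1+\varepsilon)K_*(p,d)$, no law carried by a centred sphere is optimal.
\end{enumerate}
The constant $2/\sqrt e$ is best possible. Without rescaling, the optimal sphere has radius $\E M\cdot\E|Y|$, and in the stated ranges of optimality
\[
\boxed{\min_QR_K(Q)=\E|Y|^2-(\E M)^2(\E|Y|)^2}.
\]
\end{theorem}

\begin{proof}
Suppose one of the optimality claims fails along a sequence $d\to\infty$. By Lemma~\ref{lem:reduce}, there are targets, budgets and radii $b\ne a$ with $G(b)\ge G(a)$. The targets have type $1$ in part 1 and type $p$ in part 2. Proposition~\ref{prop:fixed} excludes bounded $K$. Along a subsequence, therefore, $K\to\infty$, $K^{1/d}\to\lambda$ and $b/a\to x\in[0,\infty]$.

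In part 1, $\lambda<2/\sqrt e=\lambda_1$. In part 2, $\lambda\le\lambda_p$ by \eqref{eq:laplace}. Propositions~\ref{prop:near} and \ref{prop:far} exclude everything except $\lambda=\lambda_p$ and $x=0$ in part 2. There Proposition~\ref{prop:centre} gives $G(b)/G(a)\le1-\varepsilon+o(1)$, a contradiction.

Now let $K\ge(1+\varepsilon)K_*$, with $K^{1/d}\to\lambda\in[\lambda_p,\infty]$. By Lemma~\ref{lem:reduce} it suffices to show $G(0)>G(a)$ for large $d$. For $\lambda=\lambda_p$ this is Proposition~\ref{prop:centre}. For $\lambda>\lambda_p$, choose $r<\frac12$ with $I_p(r)<\log\lambda$. Both $a$ and $S$ tend to $a_\infty>0$, the latter in probability. This includes $\lambda=\infty$, with $a_\infty=1$, by monotonicity in $K$. Hence, for some $c>0$,
\[
G(0)=\E(a^2-2a\rho S)_+\ge c\,\Prb(\rho\le r)=e^{-dI_p(r)+o(d)},
\]
while $G(a)=2a\E(T-S)_+\le4/K$. So $G(0)>G(a)$.

Part 2 with $p=1$ shows that $2/\sqrt e$ cannot be increased. The value of the minimum is $R_K(\sigma_a)$, rescaled.
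\end{proof}

\begin{example}[The Gaussian and the ball]
For $Y\sim N(0,I_d)$ we have $(\E|Y|)^2=d-\frac12+o(1)$. The series for the incomplete gamma function and Stirling's formula give $\Prb(\rho\le\frac12)\sim\frac43e^{-3/16}(\pi d)^{-1/2}\lambda_2^{-d}$. For the ball, $\Prb(\rho\le\frac12)\sim e^{-1}2^{-d}$. Therefore
\[
K_*(2,d)\sim\frac{3\sqrt\pi\,e^{3/16-\gamma\kappa_2}}{2\Gamma(\kappa_2)}\,\sqrt d\,\bigl(2e^{-3/8}\bigr)^d,
\qquad
K_*(\infty,d)\sim\frac{2e^{1-\gamma/3}}{\Gamma(1/3)}\,2^d .
\]
Here $2e^{-3/8}\approx1.3746$ and $\kappa_2\approx0.843$. The prefactors are about $1.76$ and $1.67$.
\end{example}

In Bennett's permission language, a generator permits an output cell when it gives that cell positive probability.

\begin{corollary}[What the optimum permits]\label{cor:freedom}
Let $Y\sim N(0,I_d)$, without rescaling. Fix $\varepsilon\in(0,1)$, let $d$ be large, and let $Q$ be optimal for some $2\le K\le(1-\varepsilon)K_*(2,d)$. In any countable measurable partition of $\R^d$, the permitted cells of diameter at most $0.3\sqrt d$ have total target probability at most $e^{-cd}$, for an absolute $c>0$. Moreover $R_N(Q)\ge0.098\,d$ for every number $N$ of deployment draws.
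\end{corollary}

\begin{proof}
The radius increases with $K$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:angle}(a), $Q$ lies on a sphere of radius $a\E|Y|$ with $a\le\sqrt{1-e^{3/4}/4}+o(1)<0.6862$. The cells in question lie in the ball of radius $0.99\sqrt d$, and Lemma~\ref{lem:radius}(a) applies. Also $R_N(Q)\ge\E(|Y|-a\E|Y|)^2\ge(1-a)^2(\E|Y|)^2$.
\end{proof}

\Interp Under identification loss and uniform targets, $K=2$ makes the optimum permit every valid output. Under squared loss, an exponentially large budget can leave nearly every target far from anything the optimum can produce. This is a property of the exact minimiser, so more data or capacity cannot remove it.

\section{When the optimum gains thickness}

Passing $K_*$ changes the exact optimum, but the change may involve very little mass. The next theorem describes the bulk of the mass at every exponential budget.

\begin{theorem}[Radial law of the optimum]\label{thm:thick}
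Let the targets be $P_{p,d}$ with $p<\infty$ and $\E|Y|=1$, and let $K^{1/d}\to\lambda\in(1,\infty)$. If $R_K(Q_d)\le\inf_QR_K(Q)+o(1/d)$ and $\widehat Y\sim Q_d$, then
\[
\boxed{\sqrt d\,(|\widehat Y|-a)\Rightarrow N(0,v),\qquad v=\frac1p\Bigl(1-\frac{p+1}{\lambda^2}\Bigr)_+}.
\]
\end{theorem}

\begin{proof}
Averaging over rotations preserves the radial law and does not increase risk. So I may assume that the candidate radii are independent of their cosines with $Y$. Order the cosines as $M=T_{(1)}>T_{(2)}>\cdots$, with radii $B_1,B_2,\ldots$ Then
\[
R_K(Q_d)=\E[\rho^2(1-M^2)]+\frac{\E\Xi_d}d,\qquad
\Xi_d=\min_j\,d\bigl[\rho^2(M^2-T_{(j)}^2)+(B_j-\rho T_{(j)})^2\bigr].
\]
The $j$th term is at least $d\rho^2(M^2-(T_{(j)})_+^2)$, which is nonnegative and nondecreasing in $j$.

Along a subsequence, the law of $\sqrt d(B_1-a)$ converges to a law $\mu$ on $[-\infty,\infty]$. The variables $K\bar F(T_{(j)})$ converge jointly to the arrival times $\mathcal E_j$ of a unit Poisson process. By Lemma~\ref{lem:angle}(b), $\eta(a-T_{(j)})\Rightarrow\gamma+\log\mathcal E_j$. With Lemma~\ref{lem:radius}(b), this gives
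\[
\Xi_d\Rightarrow\Xi:=\inf_j\Bigl[\frac2{\lambda^2}\log\frac{\mathcal E_j}{\mathcal E_1}+(\beta_j-U)^2\Bigr]\quad\text{in }[0,\infty].
\]
Here $\beta_j\sim\mu$, $U\sim N(0,a_\infty^2/p)$ and the Poisson process are independent. The lower bound on the $j$th term justifies truncation to finitely many $j$, since its limit $2\lambda^{-2}\log(\mathcal E_j/\mathcal E_1)$ diverges as $j\to\infty$.

By Poisson marking, given $U$, the variable $\inf_j\mathcal E_je^{\lambda^2(\beta_j-U)^2/2}$ is exponential with rate
\[
L_\mu(U):=\int_\R e^{-\lambda^2(\beta-U)^2/2}\mu(\mathrm d\beta).
\]
Fatou's lemma therefore gives $\liminf\E\Xi_d\ge\E\Xi=-2\lambda^{-2}\E\log L_\mu(U)$.

Compare with the rotation-invariant law of radius $|a+\beta/\sqrt d|$, where $\beta\sim\mu_*:=N(0,v)$. For this law $\Xi_d\le d(B_1-\rho M)^2$ is bounded in $L^2$, so $\E\Xi_d\to-2\lambda^{-2}\E\log L_{\mu_*}(U)$. Near-optimality of $Q_d$ gives $\E\log(L_\mu/L_{\mu_*})(U)\ge0$.

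For each real $\beta$, the mean of $e^{-\lambda^2(\beta-U)^2/2}/L_{\mu_*}(U)$ is at most one. If $v>0$, it equals one, because $v+\lambda^{-2}=a_\infty^2/p$ and so $L_{\mu_*}$ is $\sqrt{2\pi}/\lambda$ times the density of $U$. If $v=0$, it equals $\exp\bigl(-\frac12\lambda^2\beta^2(1-(\lambda^2-1)/p)\bigr)\le1$. Hence $\E(L_\mu/L_{\mu_*})(U)\le1$. Since $\log x<x-1$ for $x\ne1$, it follows that $L_\mu=L_{\mu_*}$ almost everywhere. Taking Fourier transforms gives $\mu=\mu_*$.
\end{proof}

\Interp On this scale the target has radial variance $1/p$. For a Gaussian target the optimum is exactly a sphere when $\lambda<2e^{-3/8}$. Between $2e^{-3/8}$ and $\sqrt3$ it is no longer a sphere, but its bulk still has zero thickness in the limit. Beyond $\sqrt3$ it recovers the fraction $1-3/\lambda^2$ of the target's radial variance.

\section{Related work}

Gladstone, Ji and Du introduced XM and studied $K$ as a scaling variable \cite{gladstone}. Bennett connected it to freedom and solved the finite identification problem \cite{bennett}. The results above are consistent with his theorems, and show how strongly the connection depends on the loss.

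The same risk is the distortion of a random codebook. Its exact tail formula appears in \cite[Theorem 9]{kostina}, and Elkayam and Feder study the convex problem of choosing the codeword law \cite{elkayam}. In fixed dimension with $K\to\infty$, the best fixed sampling density is a power of the target density \cite{zador,graf}. Thiede and Brahma found this effect for minimum-over-$N$ training \cite{thiede}. Spherical codebooks for Gaussian sources are classical, and are asymptotically optimal to second order, as are i.i.d.\ Gaussian codebooks \cite{zhou}. Asymptotics of that order therefore do not identify the minimiser.

Pronzato and Zhigljavsky \cite{pz} are the closest predecessors. The radial optimality test, the best radius, its risk and its limit are theirs. So is the discovery that one sphere is often optimal, which they certify numerically. They note a formal proof for the uniform target on the sphere in $\R^3$ with $K\ge3$. In \cite{pzcube} they compute the last optimal budget for a related radial target with $d\le20$ and observe exponential growth. I know of no earlier proof of exact optimality in high dimension, and no earlier formula for the threshold. An analogous single-sphere threshold for a different functional, the capacity of the amplitude-constrained Gaussian channel, is due to Dytso, Al, Poor and Shamai \cite{dytso}. The sign counting in Lemma~\ref{lem:gauss} is the classical method of Descartes and Laguerre.

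\section{Limitations}

The proofs use subsequences and give no numerical value of $d_0$. They require rotation invariance and squared loss, so they do not cover the one-hot targets in Bennett's experiments. They concern the unconstrained population optimum with independent candidates and a common training and deployment law. A trained network need not reach that optimum.

Theorem~\ref{thm:main} leaves a window of relative width $o(1)$ around $K_*$. Above it, Theorem~\ref{thm:thick} identifies the limiting radial law but not the exact support.

\section{Conclusion}

For radial log-concave targets in high dimension, the coverage identity under squared loss can be minimised exactly over an exponential range of budgets. The minimiser is uniform on one sphere, and within that range more exploration only increases its radius. For the densities $e^{-|y|^p}$, the range ends when $K$ times the probability of a target within half the mean radius reaches $2e^{-\gamma\kappa_p}/\Gamma(\kappa_p)$. The bulk of the optimum thickens only at a strictly larger exponential rate.

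\end{document}
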